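# A Short Proof of the Throughput Guarantee for Link Scheduling with Constant Overhead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Sanghavi, Bui and Srikant that their distributed scheduling algorithm with parameter $k\ge 1$ achieves $k/(k+2)$ of the capacity region. The setting is theirs: a finite network with primary interference, single-hop traffic, and i.i.d. arrivals with finite second moment.

We show that each slot closes, in expectation, a fixed share of the gap between the weight of the schedule and $k/(k+1)$ times the maximum weight. Stability then follows by expanding one square. The argument raises the guarantee for the same algorithm to $k/(k+1)$. At a fixed margin below this load, it also bounds the time-average queue per link independently of network size, provided degrees and second moments are bounded and the algorithm's parameters are fixed.

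## 1. INTRODUCTION

This paper simplifies the analysis of the wireless scheduling algorithms of Sanghavi, Bui and Srikant [1]. We first recall their result and its proof, and then describe what changes.

Under primary interference, the links that transmit in a slot form a matching. Algorithm $k$ of [1] updates the previous matching by growing short random alternating paths and cycles, called augmentations. It switches those that increase the weight of the matching, where the weight of a link is its queue length. An update takes $4k+2$ round trips between neighbors and at most three control transmissions per node. The main theorem of [1] is that the algorithm achieves $k/(k+2)$ of the capacity region.

The original proof shows that a nearly optimal matching can appear within a single slot. It cuts the paths and cycles of a symmetric difference into a family of disjoint augmentations, and bounds the probability that the whole network builds exactly this family. Stability is then obtained from a Lyapunov function with two parts, whose drifts are estimated separately and balanced against each other.

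We ask only for *expected progress*. Let $q$ be the queue vector, $I$ the previous matching, and $W(q)$ the maximum weight of a matching. We prove that

$$E[\text{weight of the next matching}]\;\ge\;(1-\delta)\,Iq+\delta\,\tfrac{k}{k+1}\,W(q)$$

for a constant $\delta>0$. This shortens both halves of the proof.

*(i)* By linearity of expectation, augmentations can be considered one at a time. The ones used in the analysis may overlap, so no disjoint family has to be selected or generated.

*(ii)* For the Lyapunov function $\|q-cI\|^2$ with $c=1/\delta-1$, the previous matching cancels from the drift bound. What remains is the usual max-weight inequality.

The only outside theorem we use is Foster's criterion. The better fraction $k/(k+1)$ and the queue bound come from the same calculation.

Section 2 reviews earlier work. Sections 3 and 4 restate the model and the algorithm. Section 5 states the results, and Section 6 discusses their limits. The two propositions behind the theorem are proved in Appendices A and B.

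## 2. BACKGROUND AND EXISTING WORK

Tassiulas and Ephremides [2] proved that max-weight scheduling achieves the capacity region, using the Lyapunov function $\|q\|^2$. Tassiulas [3] showed that it suffices to sample an optimal schedule with probability bounded below and keep the better of the sample and the previous schedule. His Lyapunov function adds the square of the weight deficit to $\|q\|^2$. The proof in [1] adapts this to approximately optimal samples. The journal version [4] treats multihop traffic, again with the fraction $k/(k+2)$.

Several authors have since studied scheduling with memory more generally. Yi, Proutière and Chiang [5] give a framework relating throughput, delay and complexity. Lotfinezhad, Liang and Sousa [6] treat time-varying channels by averaging over many slots. Suk and Shin [7] allow the schedule to approach optimality gradually, as we do, but they use rarely changing weights and a drift over state-dependent intervals. Our argument looks at a single slot and uses the queue lengths themselves as weights.

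On the combinatorial side, the closest work is that of Pettie and Sanders [8] on matchings with fixed weights. They showed that short augmentations recover a share of the gap to $k/(k+1)$ of the optimum, and they analyzed a randomized matching algorithm through its expected gain per step. Both ideas are used here. In particular, Lemma 1 is a version of their inequality, and we prove it in full.

Adding a lower-order correction to a Lyapunov function is also a classical device; see Kushner [9]. Our contribution is the particular function $\|q-cI\|^2$, which turns expected progress directly into stability, and its application to the algorithm of [1].

## 3. PRELIMINARIES

The network is a finite simple graph $G=(V,E)$ with maximum degree $\Delta\ge1$. Each link $e$ has a queue of length $q_t(e)$ in slot $t$. The arrival vectors $A_t\in\mathbb Z_{\ge0}^{E}$ are i.i.d. over time, with mean $a$ and $E\|A_t\|^2<\infty$. They may be correlated across links. We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$.

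We identify a set of links with its indicator vector and write inner products by juxtaposition. Thus $Iq$ is the weight of the matching $I$, and $W(q)=\max_M Mq$, where $M$ ranges over all matchings.

In slot $t$, a scheduling algorithm chooses a matching $I_t$ from $Y_t=(q_t,I_{t-1})$, using a fixed rule and fresh randomness. As in [1], links with empty queues are left out of $I_t$, which does not affect $I_tq_t$. Then

$$q_{t+1}=q_t+A_{t+1}-I_t ,$$

and $Y_t$ is a Markov chain on a countable state space.

For $0<\beta\le1$, the fraction $\beta\mathcal C$ of the capacity region consists of the vectors

$$a=\sum_M\lambda_M M\qquad\text{with}\quad \lambda_M\ge0,\quad \sum_M\lambda_M\le\beta-\epsilon\quad\text{for some }\epsilon>0. \tag{1}$$

An algorithm *achieves* $\beta\mathcal C$ if the chain is stable for every such $a$. Here *stable* means that there is a finite set $F$ of states such that, from every state, the expected time to the next visit to $F$ is finite. For an irreducible chain, the case considered in [1], this is positive recurrence.

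**Foster's criterion** [10, Chapter 11]. *Let $L\ge0$ be a real function of the state. If the drift $E[L(Y_{t+1})-L(Y_t)\mid Y_t]$ is finite at every state and is at most $-1$ outside a finite set, then the chain is stable.*

## 4. THE ALGORITHM

This section restates algorithm $k$ of [1]. Fix a slot and write $(q,I)=(q_t,I_{t-1})$. Call the links of $I$ *old* and all other links *new*.

An *augmentation* $P$ is a path or cycle whose links are alternately old and new, such that removing its old links from $I$ and inserting its new links gives a matching. This operation is called *switching* $P$. In particular, if a path augmentation ends in a new link, then no old link meets that endpoint. The *size* of $P$ is its number of new links, and

$$\mathrm{gain}(P)=(P\setminus I)\,q-(P\cap I)\,q .$$

Let $\mathcal P$ be the set of all augmentations of $I$ with size between $1$ and $k$.

### Algorithm Description

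1. **Initialization.** Nodes become *seeds* independently with probability $p\in(0,1)$. Each seed draws an *intended size* uniformly from $\{1,\dots,k\}$. It starts an empty path, is marked *used*, and is the *active* node of that path.

2. **Iteration.** In each of the phases $1,\dots,2k+1$, every active node $v$ acts as follows.

   (a) Suppose $v$ was reached by a new link, or is a seed that has an old link. Then $v$ adds its old link to the path and sends a request (REQ) along it. If it has no old link, it stops.

   (b) Otherwise, $v$ sends a REQ along a uniformly chosen new link at $v$. It stops instead if there is no such link or the path has its intended size.

   A node acknowledges (ACK) exactly when it is unused and receives only one REQ in that phase. The link then joins the path, if it has not already done so. The receiver is marked used and replaces $v$ as the active node. A node that stops, gets no ACK, or is active after the last phase becomes the *terminus*, and its path grows no further.

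3. **Termination.** Suppose a path begins and ends with old links and is below its intended size. If its two ends are the seed and the terminus, and a new link joins them, that link is added to close a cycle.[^1]

4. **Back-propagation and switching.** The terminus knows the gain, which is accumulated along the path. In phases $2k+2,\dots,4k+2$ it relays its decision back to the seed. Exactly the augmentations with positive gain are switched.

[^1]: The requirement that the terminus be an end of the path is implicit in [1]. It is needed for the added link to close an alternating cycle.

### Discussion

The overhead bounds can be read from the description. There are $4k+2$ phases. A node is active at most once, so it sends at most one ACK, one REQ and one decision.

The output is a matching. Both ends of an added new link were active for the same path, and paths alternate, so no two added new links share a node. Every old link meeting an added new link belongs to the same path, by rule 2(a). There is always a phase left to apply that rule, because new links are requested no later than phase $2k$.

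An old link may belong to two switched augmentations, but its weight is lost only once. Hence, in every outcome,

$$I_tq\;\ge\;Iq+\sum_{P\in\mathcal P\text{ built}}\mathrm{gain}(P)_+ . \tag{2}$$

## 5. ANALYSIS

We prove the following theorem, in which

$$\delta=\frac{p(1-p)^N}{k\,\Delta^k},\qquad N=(\Delta+1)^{4k+2}. \tag{3}$$

**Theorem 1.** *In the model of Section 3, for every $k\ge1$ and $0<p<1$, algorithm $k$ achieves $\frac{k}{k+1}\mathcal C$, and hence $\frac{k}{k+2}\mathcal C$. Moreover, if (1) holds with $\beta=\frac k{k+1}$, then from any initial state*

$$\limsup_{T\to\infty}\frac1{T|E|}\sum_{t=1}^T\sum_{e}E[q_t(e)]\;\le\;\frac{\Delta}{\epsilon}\Big(\max_e E[A_1(e)^2]+\delta^{-2}\Big). \tag{4}$$

The theorem follows from two propositions. The first says that expected progress suffices for any scheduling algorithm.

**Proposition 1.** *Let $\beta,\delta\in(0,1]$ be arbitrary. Suppose that in every state $(q,I)$ an algorithm satisfies*

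$$E[\,I_tq\mid Y_t=(q,I)\,]\;\ge\;(1-\delta)\,Iq+\delta\beta\,W(q). \tag{5}$$

*Then it achieves $\beta\mathcal C$, and (1) implies (4).*

The proof is in Appendix A. To verify (5), we first bound the total gain available from short augmentations, with no requirement that they be disjoint.

**Lemma 1.** *For every matching $I$ and every $q\ge0$,*

$$\sum_{P\in\mathcal P}\mathrm{gain}(P)_+\;\ge\;\frac{k}{k+1}W(q)-Iq .$$

The algorithm builds each member of $\mathcal P$ with probability at least $\delta$, so in expectation it collects at least that share of the total.

**Proposition 2.** *Algorithm $k$ satisfies (5) with $\beta=\frac k{k+1}$ and $\delta$ as in (3).*

Lemma 1 and Proposition 2 are proved in Appendix B. Theorem 1 is Proposition 1 applied with these values of $\beta$ and $\delta$.

## 6. CONCLUSION AND DISCUSSION

The throughput guarantee rests on the single inequality (5). The same inequality holds for any algorithm that never lowers the weight and reaches $\beta W(q)$ with probability at least $\delta$. Appendix A therefore also proves Proposition 1 of [1].

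For algorithm $k$, the constant $k/(k+1)$ in (5) cannot be raised on general graphs. Take an alternating cycle with more than $k$ old links, where old links have weight $k$ and new links have weight $k+1$. Then $Iq=\frac{k}{k+1}W(q)$, while an augmentation of size $j\le k$ has gain $j-k\le0$. This example limits the method, and we do not claim that it determines the actual throughput.

The bound (4) does not involve the number of nodes. However, $\delta$ is very small, so (4) should not be read as a practical estimate of queue lengths.

# APPENDIX

## A. PROPOSITION 1

**Proof of Proposition 1:**

Let $a$ satisfy (1), so that $aq\le(\beta-\epsilon)W(q)$. Put

$$L(q,I)=\|q-cI\|^2,\qquad c=\frac1\delta-1,\qquad B=E\|A_1\|^2+\frac{|E|}{\delta^2}.$$

Condition on $Y_t=(q,I)$. Since $q_{t+1}-cI_t=q+(A_{t+1}-I_t/\delta)$, expanding the square gives[^2]

$$E[L(Y_{t+1})]\;\le\;\|q\|^2+2aq-\frac2\delta E[I_tq]+B .$$

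Here we used $\|x-y\|^2\le\|x\|^2+\|y\|^2$ for $x,y\ge0$. By (5), $\frac1\delta E[I_tq]\ge c\,Iq+\beta W(q)$. Also, $\|q\|^2-2c\,Iq\le L(q,I)$. Therefore

$$E[L(Y_{t+1})]-L(q,I)\;\le\;2\big(aq-\beta W(q)\big)+B\;\le\;B-2\epsilon W(q). \tag{6}$$

Since $W(q)\ge\max_e q(e)$, the right side is at most $-1$ outside a finite set. Foster's criterion gives stability.

For (4), greedy coloring splits the links into fewer than $2\Delta$ matchings, so $2W(q)\ge\frac1\Delta\sum_e q(e)$. Taking expectations in (6), summing over $t$, and using $L\ge0$ gives

$$\frac\epsilon\Delta\sum_{t=1}^T\sum_eE[q_t(e)]\;\le\;L(Y_1)+TB .$$

Divide by $T|E|$ and let $T\to\infty$. ■

[^2]: One may instead keep empty links in the matching $I_t$ passed to the next slot. If $D_t\le I_t$ is the service actually given, then $I_t/\delta$ is replaced by $D_t+cI_t$. This vector has the same inner product with $q$ and has entries in $[0,1/\delta]$, so the proof is unchanged.

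## B. PROPOSITION 2 AND LEMMA 1

**Proof of Lemma 1:**

Let $M$ be a matching of weight $W(q)$. We make a list of members of $\mathcal P$ contained in $M\triangle I$, with repetition allowed. In this list each link of $M\setminus I$ will occur exactly $k$ times, and each link of $I\setminus M$ at most $k+1$ times.

Each component of $M\triangle I$ is an alternating path or cycle. Consider a component whose new links are $e_1,\dots,e_m$ in order, with $m\ge1$. For a nonempty run $S$ of at most $k$ consecutive $e_j$, let $P(S)$ consist of $S$ and all old links that meet $S$. These old links are not in $M$, so $P(S)$ is a connected piece of the component. Switching it gives a matching, so $P(S)\in\mathcal P$.

- If $m\le k$, list $P(\{e_1,\dots,e_m\})$ exactly $k$ times.
- If $m>k$, list $P(S_i)$ for each nonempty window $S_i=\{e_i,\dots,e_{i+k-1}\}$. On a cycle, all indices are taken modulo $m$. On a path, $i$ ranges over the integers and indices outside $1,\dots,m$ are omitted.

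In the second case, $e_j$ occurs for exactly the $k$ values $i=j-k+1,\dots,j$. An old link meets at most two of the new links, say $e_j$ and $e_{j+1}$, so it can occur only for the $k+1$ values $i=j-k+1,\dots,j+1$. Thus both cases give the required counts.

The gains in the list therefore sum to at least

$$k\,(M\setminus I)q-(k+1)\,(I\setminus M)q\;\ge\;k\,W(q)-(k+1)\,Iq .$$

Every entry contains a new link, so no augmentation is listed more than $k$ times. Hence the same sum is at most $k\sum_{P\in\mathcal P}\mathrm{gain}(P)_+$. Dividing by $k+1$ proves the lemma. ■

**Proof of Proposition 2:**

Condition on $Y_t=(q,I)$, and fix $P\in\mathcal P$ of size $j$. If $P$ is a path, traverse it from an endpoint $s$. If it is a cycle, traverse it from any node $s$, starting along the old link. In both cases the first link is old exactly when $s$ has an old link, in agreement with step 2.

Consider the event that

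- $s$ is a seed, and no other node within distance $4k+2$ of $s$ is a seed;
- $s$ draws intended size $j$;
- the $j$ random choices in rule 2(b) follow $P$.

At most $N$ nodes lie within distance $4k+2$ of $s$. When none of them but $s$ is a seed, no other path can interfere, because requests stay within distance $2k+1$ of their seed. Each random choice is then correct with probability at least $1/\Delta$, and the old links are forced. So the event has probability at least $p(1-p)^Nk^{-1}\Delta^{-k}=\delta$.

On this event the algorithm builds $P$. If $P$ is a path, it is traced to its end, where growth stops. Step 3 adds nothing, because the intended size has been reached. If $P$ is a cycle, the $j$th random request goes to the used node $s$ and fails. The path then has size $j-1$ and begins and ends with old links, so step 3 adds the last link.

Taking expectations in (2) and applying Lemma 1,

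$$E[I_tq]\;\ge\;Iq+\delta\sum_{P\in\mathcal P}\mathrm{gain}(P)_+\;\ge\;(1-\delta)\,Iq+\delta\,\frac k{k+1}\,W(q).\qquad ■$$

## C. REFERENCES

[1] S. Sanghavi, L. Bui and R. Srikant. Distributed link scheduling with constant overhead. arXiv:cs/0611064, 2006.

[2] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37(12):1936–1948, 1992.

[3] L. Tassiulas. Linear complexity algorithms for maximum throughput in radio networks and input queued switches. In *Proc. IEEE INFOCOM*, 1998.

[4] L. Bui, S. Sanghavi and R. Srikant. Distributed link scheduling with constant overhead. *IEEE/ACM Transactions on Networking*, 17(5), 2009.

[5] Y. Yi, A. Proutière and M. Chiang. Complexity in wireless scheduling: impact and tradeoffs. In *Proc. ACM MobiHoc*, 2008.

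[6] M. Lotfinezhad, B. Liang and E. S. Sousa. On stability region and delay performance of linear-memory randomized scheduling for time-varying networks. arXiv:0903.0604, 2009.

[7] T. Suk and J. Shin. Scheduling using interactive optimization oracles for constrained queueing networks. arXiv:1407.3694, 2014.

[8] S. Pettie and P. Sanders. A simpler linear time $2/3-\epsilon$ approximation for maximum weight matching. *Information Processing Letters*, 91:271–276, 2004.

[9] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[10] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
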